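# On the failure of the isolation lemma for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On a compact spectrahedron that contains a positive definite matrix, almost every linear objective has a unique minimizer and a strictly complementary primal-dual solution. We ask how many random bits are needed to produce such an objective. For linear optimization with $n$ nonnegative variables, the isolation lemma shows that $O(\log n)$ bits per entry suffice. We prove that for semidefinite optimization with $n\times n$ matrices, when only the objective is randomized, the worst-case answer is $n^{2-o(1)}$ bits per entry. For every large $n$ we construct a feasible set of polynomial encoding length on which strict complementarity fails for *every* integer objective with positive diagonal and entries of up to $n^{2-o(1)}$ bits. Conversely, $n^2/2+O(n)$ random bits per entry suffice on every feasible set. A second construction shows that uniqueness of the minimizer can fail for every integer objective with positive diagonal and entries of up to $c\sqrt n$ bits, where $c>0$ is a constant.

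**KEYWORDS**

Semidefinite optimization; Optimal partition; Strict complementarity; Isolation lemma; Generic properties

## 1. Introduction

We study the primal-dual pair of semidefinite optimization (SDO) problems

$$(P)\quad \min\{C\bullet X \mid A^i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty \ \Big|\ \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\},$$

where all matrices are symmetric of order $n$ and $C\bullet X:=\operatorname{trace}(CX)$. We write $\mathcal P$ for the feasible set of $(P)$, and $\mathcal P^*$ and $\mathcal D^*$ for the two optimal sets. The constraints will be fixed while $C$ varies.

**Assumption 1.** The matrices $A^i$ are linearly independent, and $\mathcal P$ is compact and contains a positive definite matrix.

We then call $\mathcal P$ a *regular feasible set of order $n$*. By compactness, some linear combination of the $A^i$ is positive definite, so both problems are strictly feasible for every $C$. Hence for each $\mu>0$ there is a unique feasible $(X^\mu,y^\mu,S^\mu)$ with $X^\mu S^\mu=\mu I$. As $\mu\to0$, this central path converges to a maximally complementary solution $(X^*,y^*,S^*)$, that is, an optimal solution in which both ranks are as large as possible (Halická et al. 2002).

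The *optimal partition* consists of the range $\mathcal B$ of $X^*$, the range $\mathcal N$ of $S^*$, and $\mathcal T:=(\mathcal B+\mathcal N)^\perp$. Strict complementarity means $\mathcal T=\{0\}$.

**Definition 1.1.** An objective $C$ is *isolating* for $\mathcal P$ if $\mathcal P^*$ is a single point and $\mathcal T=\{0\}$.

### 1.1. Motivation and related works

Mohammad-Nezhad and Terlaky (2018) bound how small $\mu$ must be for a central solution to reveal the optimal partition. If $\mathcal T=\{0\}$, their threshold has the same form as in linear optimization (LO), see their Remark 7. Otherwise it involves the power $1/\gamma$ of a condition number, where the error bound exponent $\gamma$ is only known to satisfy $\gamma\ge2^{1-n}$ (Sturm 2000). Strict complementarity also underlies the classical superlinear convergence analysis of interior point methods (Luo et al. 1998).

The usual justification for assuming $\mathcal T=\{0\}$ is that it holds for almost all data (Alizadeh et al. 1997; Pataki and Tunçel 2001). It also holds for almost every objective on a fixed regular feasible set, see Drusvyatskiy et al. (2016) and de Carli Silva and Tunçel (2019). These statements concern Lebesgue measure. They say nothing about integer data of a given length, which form a null set.

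In LO this gap is closed. Strict complementarity always holds (Goldman and Tucker 1956). By the isolation lemma of Mulmuley et al. (1987), extended by Klivans and Spielman (2001), random integer costs from a polynomial range also give uniqueness. An analogue for SDO would allow one to remove $\mathcal T$ by randomizing a few bits of $C$.

Recent work makes such an analogue plausible. Tang and Lim (2026) show that randomizing $O(\log n)$ low bits in every entry of the *constraint* matrices makes exact semidefinite feasibility decidable in expected polynomial time. On the negative side, Wei and Wolkowicz (2010) and Pataki (2026) generate instances without strict complementarity, and de Carli Silva and Tunçel (2019) exhibit families of such objectives on the elliptope. In these works the objective is chosen to fit the constraints. We know of no earlier feasible set that is degenerate for a whole box of integer objectives of superpolynomial width.

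### 1.2. Contributions

Let $N:=n(n+1)/2$. Let $\mathcal C_n(K)$ be the set of symmetric integer matrices of order $n$ with positive diagonal and entries at most $K$ in absolute value. It contains all symmetric matrices with entries in $\{1,\dots,K\}$.

We prove that there are constants $c,c'>0$ such that the following hold for all sufficiently large $n$. The feasible sets in (2)–(4) are regular, with rational data of encoding length polynomial in $n$.

1. On every regular feasible set, a uniformly random symmetric matrix with entries in $\{1,\dots,K\}$ is isolating with probability at least $1-3N2^N/K$ (Theorem 2.3).
2. If $\ell\le n^2e^{-c\sqrt{\log n}}$, there is a feasible set on which $\dim\mathcal T\ge\lfloor n/3\rfloor$ for every $C\in\mathcal C_n(2^\ell)$ (Corollary 4.3).
3. If $\ell\le ne^{-c\sqrt{\log n}}$, there is a feasible set on which the exponent $\gamma$ is at most $2^{1-\lfloor n/7\rfloor}$ for every $C\in\mathcal C_n(2^\ell)$ (Corollary 4.4).
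4. If $\ell\le c'\sqrt n$, there is a feasible set on which every $C\in\mathcal C_n(2^\ell)$ has infinitely many minimizers (Theorem 4.5).

Let $\ell^*(n)$ be the least $\ell$ such that, on every regular feasible set of order $n$, at least half of the symmetric matrices with entries in $\{1,\dots,2^\ell\}$ are isolating. Statements (1) and (2) give our main result:

$$n^2e^{-O(\sqrt{\log n})}\ \le\ \ell^*(n)\ \le\ \tfrac12n^2+O(n).$$

The corresponding number for LO is at most $\log_2n+2$. Since (2)–(4) hold for every matrix in $\mathcal C_n(2^\ell)$, no other distribution on these matrices does better.

The idea is that a congruence transformation exposes two diagonal blocks to the same entries of $C$, at very different scales. One block decodes these entries and computes a rational vector from them *exactly*. This vector shifts the constraints of the other block into a position that is degenerate for the objective at hand.

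### 1.3. Organization of the paper

Section 2 proves the upper bound. Section 3 constructs the decoding block, and Section 4 uses it to prove the lower bounds. Section 5 discusses limitations and open questions. Appendix A proves a lemma on the extraction of binary digits.

### 1.4. Notation

The space of symmetric matrices of order $n$ is $\mathbb S^n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for the unit vectors, $\oplus$ for the block diagonal sum, and $(\cdot\,;\cdot)$ for stacked vectors. The leading $g\times g$ submatrix of $M$ is $M^{[g]}$. A *pencil* is an affine map into a space of symmetric matrices. For an integer $L\ge1$, let $\mathbb Q_L$ be the set of fractions $p/q$ with $|p|\le2^L$ and $1\le q\le2^L$. Constants in $O(\cdot)$ are absolute.

## 2. The optimal partition for a random objective

For comparison, we recall the isolation argument for LO. It puts no condition on the constraint data.

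**Proposition 2.1.** *Let $\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ be nonempty and bounded, and let $c$ be uniform on $\{1,\dots,K\}^n$. Then $c^Tx$ has a unique minimizer with probability at least $1-n/K$.*

*Proof.* If there are two minimizers, follow the line through them until it leaves the feasible set. This gives an index $i$ such that $x_i$ is zero at one minimizer and positive at another.

With the other costs fixed, at most one value of $c_i$ has this property. Indeed, suppose that $c_i<c_i'$, that $x$ is optimal for $c$ with $x_i=0$, and that $x'$ is optimal for $c'$ with $x_i'>0$. Then $c'^Tx'>c^Tx'\ge c^Tx=c'^Tx$, a contradiction. A union bound over $i$ finishes the proof. $\square$

**Lemma 2.2.** *For a regular feasible set, the isolating objectives are dense in $\mathbb S^n$.*

*Proof.* Given $C$, let $\bar X$ be an extreme point of $\mathcal P^*$, let $(y,S)\in\mathcal D^*$, and let $\Pi$ be the orthogonal projector onto $\operatorname{Ker}\bar X$. For $t>0$, the triple $(\bar X,y,S+t\Pi)$ is a strictly complementary solution for the objective $C+t\Pi$.

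Any minimizer $X$ for this objective has $X\Pi=0$. Hence both matrices $\bar X\pm\varepsilon(X-\bar X)$ are feasible and complementary to $S$ for small $\varepsilon$. Since $\bar X$ is extreme, $X=\bar X$. $\square$

The next proof uses a Bézout bound for the central path, in the spirit of Basu and Mohammad-Nezhad (2022).

**Theorem 2.3.** *For every regular feasible set of order $n$, there is a nonzero polynomial of degree at most $3N2^N$ that vanishes at all non-isolating objectives. Consequently, if the entries $C_{ij}$, $i\le j$, are independent and uniform on sets of $K$ real numbers, then $C$ is isolating with probability at least $1-3N2^N/K$.*

*Proof.* Let $E_1,\dots,E_{N-m}$ be a basis of $\{E\in\mathbb S^n\mid A^i\bullet E=0\ \forall i\}$. Define

$$h(\mu,C):=\det(X^\mu+S^\mu)\,\det\big[\operatorname{trace}(E_i(S^\mu)^2E_j)\big]_{i,j}\ \ge0,\qquad h_0(C):=\lim_{\mu\to0}h(\mu,C).$$

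Then $h_0(C)>0$ if and only if $X^*+S^*\succ0$ and no nonzero $E$ in the span of the $E_i$ has $S^*E=0$. Under strict complementarity, such an $E$ exists if and only if $X^*$ is not the only minimizer. So $h_0(C)>0$ if and only if $C$ is isolating.

Substitute $S=C-\sum_iy_iA^i$. Consider the complex algebraic set in $(X,y,h,\mu,C)$ defined by the primal equality constraints, the $N$ quadratic equations $XS+SX=2\mu I$, and the equation defining $h$. The last equation has degree at most $n+2N\le3N$.

At a central solution, the Jacobian with respect to $(X,y,h)$ is nonsingular. To see this, use a common eigenbasis of $X$ and $S$, with eigenvalues $x_i,s_i>0$. A null vector satisfies $(s_i+s_j)\Delta X_{ij}+(x_i+x_j)\Delta S_{ij}=0$ and $\Delta X\bullet\Delta S=0$, and is therefore zero.

The central solutions for all $\mu>0$ and real $C$ form a connected analytic manifold. They thus lie on one irreducible component, of dimension $N+1$. By Bézout's inequality (Heintz 1983), its degree is at most $3N2^N$. The closure of its projection to $(h,\mu,C)$ is an irreducible hypersurface of no larger degree. Hence there is an irreducible complex polynomial $Q$ of degree at most $3N2^N$ with $Q(h(\mu,C),\mu,C)=0$.

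Since $Q$ is irreducible and has zeros with $\mu>0$, it is not divisible by $\mu$. Write $Q(h,0,C)=h^jQ_1(h,C)$ with $Q_1(0,\cdot)\not\equiv0$. We show that $Q_1(0,\cdot)$ is the required polynomial.

Suppose that $Q_1(0,C_0)\ne0$. Choose $r>0$ and a closed ball $\mathcal U$ around $C_0$ such that $Q_1$ has no zero on $[0,r]\times\mathcal U$. For some $\mu_0>0$ we then have $Q(r,\mu,C)\neq0$ on $[0,\mu_0]\times\mathcal U$. So $h-r$ has constant sign on $(0,\mu_0]\times\mathcal U$.

If this sign were negative, then for every $C\in\mathcal U$ the number $h_0(C)$ would be a root of $h^jQ_1(h,C)$ in $[0,r]$, and hence zero. This contradicts Lemma 2.2. Therefore $h_0(C_0)\ge r$, and $C_0$ is isolating.

Finally, a nonzero polynomial of degree $D$ vanishes on at most a fraction $D/K$ of a product of $K$-element sets (Schwartz 1980). $\square$

## 3. On exact computation by a linear matrix inequality

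**Definition 3.1.** Let $\mathcal I\subset\mathbb Q^d$. A map $F:\mathcal I\to\mathbb Q^r$ has *complexity at most $s$* if there is an $L$ with $(d+r)L\le s$ such that:

- $\mathcal I\subset\mathbb Q_L^d$ and $F(\mathcal I)\subset\mathbb Q_L^r$;
- a Boolean circuit with at most $s$ gates of fan-in at most two computes $F(\tau)$ from $\tau\in\mathcal I$, with all fractions written in lowest terms.

We realize such a map by a linear matrix inequality of order $s^{1/2+o(1)}$. The input is a part of the objective. The output is a part of the minimizer, and it does not move under small changes of the objective. For earlier simulations of arithmetic circuits in SDO, see Tarasov and Vyalyi (2008).

### 3.1. Two auxiliary results

We use the following known facts. Multiplication, division with remainder, and greatest common divisors of $L$-bit integers can be computed in time $L(\log L)^{O(1)}$ on a multitape Turing machine. So can the last continued fraction convergent, with denominator at most a given bound, of a quotient of two such integers (Schönhage and Strassen 1971; Schönhage 1971; Wang and Pan 2003). These operations therefore have Boolean circuits of size $L(\log L)^{O(1)}$ (Pippenger and Fischer 1979).

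A *squaring program of length $\bar s$* with input $t\in\mathbb R^d$ computes

$$u_j=\alpha_j(t,u_1,\dots,u_{j-1})^2,\qquad j=1,\dots,\bar s,$$

and returns $\omega(t,u)$, where the maps $\alpha_j$ and $\omega$ are affine with rational coefficients.

**Lemma 3.2.** *Consider a Boolean circuit with at most $s$ gates and at most $s$ outputs, where $s\ge\max\{dL,2\}$, that reads $\tau\in\mathbb Q_L^d$ in lowest terms. There is a squaring program of length $s(\log 2s)^{O(1)}$ that, on the real input $t=\tau$, returns each output bit with error at most $2^{-s}$. Its encoding length is $s^{O(1)}$, and its intermediate values on these inputs are bounded by $2^{s^{O(1)}}$.*

The proof is in Appendix A. The next lemma places almost $h^2$ independent squares in one Gram matrix of order $O(h)$. It is the construction of Ruzsa and Szemerédi (1978) written for matrices.

**Lemma 3.3.** *For every $M\ge2$ there are $h\le\sqrt M\,e^{O(\sqrt{\log M})}$, an integer linear map $U:\mathbb R^M\to\mathbb R^{h\times5h}$, and distinct positions $(i_l,j_l)$ with $i_l<j_l$, such that*

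$$\big(U(w)^TU(w)\big)_{i_lj_l}=w_l^2\quad(l=1,\dots,M),\qquad \|U(w)\|^2=2\|w\|^2.$$

*Proof.* By Behrend (1946), there is a set $J\subset\{1,\dots,h\}$ with $|J|\ge he^{-O(\sqrt{\log h})}$ that contains no nontrivial three-term arithmetic progression. Choose $h$ with $h|J|\ge M$, and assign distinct pairs $(i,j)\in\{1,\dots,h\}\times J$ to the indices $l$. Put $w_l$ in row $i$, in the columns $i_l:=i+j$ and $j_l:=2h+i+2j$. All other entries are zero.

If row $i'$ has entries in both of these columns, then $i'+j'=i+j$ and $i'+2j''=i+2j$ for some $j',j''\in J$. Thus $j+j'=2j''$, which forces $j'=j$ and $i'=i$. $\square$

### 3.2. The decoding block

**Theorem 3.4.** *There is a constant $c_0$ with the following property. Let $F:\mathcal I\to\mathbb Q^r$, $\mathcal I\subset\mathbb Q^d$, have complexity at most $s$. Then there are a rational pencil $\mathcal E(x)$ of order at most $\nu(s):=\sqrt s\,e^{c_0\sqrt{\log s}}$, whose variables include $t\in\mathbb R^d$ and $a\in\mathbb R^r$, a rational linear form $f$, and $\delta>0$, such that:*

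*(a) The map $x\mapsto\mathcal E(x)$ is injective. For every $a^\circ\in\mathbb R^r$ there is an $x$ with $a=a^\circ$ and $\mathcal E(x)\succ0$.*

*(b) For $\tau\in\mathcal I$ and $\|e\|\le\delta$, the function $\phi(x):=f(x)-2\tau^Tt+e^Tx$ has a unique minimizer subject to $\mathcal E(x)\succeq0$, and this minimizer has $a=F(\tau)$.*

*(c) The encoding length of $\mathcal E$ and $f$ is $s^{O(1)}$. The number $1/\delta$ and the norms of the minimizers in (b) are at most $2^{s^{O(1)}}$. In (a) one can take $\|x\|\le2^{s^{O(1)}}(1+\|a^\circ\|)^2$.*

*Proof.* **Step 1: equations for the exact output.** For each $i\le r$, introduce $O(L)$ variables for the binary digits of the numerator and denominator of $F_i(\tau)$, in two's complement. The numerator and denominator are then integer linear forms $p_i$ and $q_i$ in these variables. Add variables $a_i,\zeta_i$, and impose

$$\beta^2=\beta\ \text{ for each digit }\beta,\qquad(a_i+q_i)^2=\zeta_i,\qquad(a_i-q_i)^2=\zeta_i-4p_i .$$

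Collect these variables in a vector $v$. The equations read $g(v)=0$, where $g_l(v)=(Bv)_l^2-(B'v)_l$ for integer matrices $B$ and $B'$. The last two equations give $a_iq_i=p_i$. Hence the digits of $F(\tau)$ determine a root $v(\tau)$ with $a=F(\tau)$.

The Jacobian $Dg(v(\tau))$ is block diagonal over $i$. Each block is block triangular, with diagonal entries $\pm1$ for the digits and one $2\times2$ diagonal block of determinant $\pm4q_i$. Its entries are bounded by $2^{O(L)}$. So, with $H:=I+B^TB$, the operator norm of $Dg(v(\tau))^{-T}H$ is $2^{O(L)}$.

**Step 2: an approximation of the root.** Extend the circuit for $F$ so that it outputs every coordinate of $v(\tau)$ to $O(L+\log s)$ binary places. Apply Lemma 3.2, with a size bound large enough for this accuracy, and combine the output bits linearly. This gives a squaring program of length $\bar s=s(\log 2s)^{O(1)}$ whose values $u(\tau)$ satisfy

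$$\big\|Dg(v(\tau))^{-T}H\big(\omega(\tau,u(\tau))-v(\tau)\big)\big\|\le\tfrac18,\qquad\tau\in\mathcal I.\tag{1}$$

**Step 3: the pencil.** Let $\varepsilon\in(0,\frac1{10}]$ be a rational number to be fixed below, and put $\eta:=\varepsilon^{\bar s+1}$ and $\xi:=(t,u,v)$. Define the injective affine map

$$w(\xi):=\Big(t;\ (\varepsilon^j\alpha_j(t,u))_{j\le\bar s};\ \eta Bv;\ \eta u;\ \eta\big(v-H\omega(t,u)\big)\Big).$$

Call the coordinates in the second and third groups *constrained*. To each of them attach a linear form $r_l(\xi)$: the form $\varepsilon^{2j}u_j$ to $\varepsilon^j\alpha_j$, and the form $\eta^2(B'v)_l$ to $\eta(Bv)_l$. The equations $w_l^2=r_l$ are then the program equations together with $g(v)=0$.

With $U=U(w(\xi))$ from Lemma 3.3, set

$$\mathcal E(x):=\begin{pmatrix}I_h&U\\U^T&Y\end{pmatrix},\qquad f(x):=\tfrac12\operatorname{trace}Y.$$

Here $Y$ is symmetric, $Y_{i_lj_l}:=r_l(\xi)$ for each constrained $l$, and the other entries of $Y$ are free. The vector $x$ consists of $\xi$ and these free entries. The order $6h$ is at most $\nu(s)$ for a suitable $c_0$. Since the diagonal of $Y$ is free, (a) holds with the bound stated in (c).

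**Step 4: small multipliers.** Let $x(\xi)$ be the point whose free entries agree with those of $U^TU$. Write $e=\eta^2\tilde e$, and define

$$\mathcal L(\xi):=\phi(x(\xi))+\sum_{l\text{ constrained}}\lambda_l\big(w_l(\xi)^2-r_l(\xi)\big).$$

Split $\lambda=(\lambda';\lambda'')$ according to the two constrained groups. Since $f(x(\xi))=\|w\|^2$,

$$\begin{aligned}\mathcal L={}&\|t\|^2-2\tau^Tt+\sum_j\varepsilon^{2j}\big(\alpha_j^2+\lambda_j'(\alpha_j^2-u_j)\big)\\&+\eta^2\Big(\|Bv\|^2+\|u\|^2+\|v-H\omega\|^2+\lambda''^Tg(v)+\tilde e^Tx(\xi)\Big).\end{aligned}$$

Consider the following equations in $(t,u,\lambda',\lambda'')$, evaluated at $v=v(\tau)$:

$$\nabla_t\mathcal L=0,\qquad u_j-\alpha_j^2=0,\qquad\varepsilon^{-2j}\,\partial\mathcal L/\partial u_j=0,\qquad\eta^{-2}\nabla_v\mathcal L=0.\tag{2}$$

The variable $u_j$ occurs in $\alpha_i$ only for $i>j$. Hence (2) is polynomial in the unknowns and in $(\varepsilon,\tilde e)$. At $(\varepsilon,\tilde e)=0$ it becomes

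$$2(t-\tau)=0,\quad u_j-\alpha_j^2=0,\quad-\lambda'=0,\quad 2H\big(v(\tau)-\omega(t,u)\big)+Dg(v(\tau))^T\lambda''=0.$$

By (1), the solution of this system has $\|\lambda\|\le\frac14$. Its Jacobian is block triangular. The diagonal blocks are $2I$, a unit triangular matrix, $-I$, and $Dg(v(\tau))^T$, so it is nonsingular.

Since $\mathcal I$ is finite, the implicit function theorem gives an $\varepsilon$ such that (2) has a solution with $\|\lambda\|\le\frac12$ for all $\tau\in\mathcal I$ and $\|\tilde e\|\le\varepsilon$. Put $\delta:=\varepsilon\eta^2$.

The system (2) has degree $s^{O(1)}$ and $s^{O(1)}$ terms. Its coefficients, its solution at $(\varepsilon,\tilde e)=0$, and the inverse Jacobian there are bounded by $2^{s^{O(1)}}$. The Newton–Kantorovich theorem thus allows $\varepsilon=2^{-s^{O(1)}}$, with the solution within distance $\frac14$ of the unperturbed one. Together with Step 5, this gives (c).

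**Step 5: exactness.** We use the principle that small multipliers make a semidefinite relaxation exact, see Cifuentes et al. (2022). Let $\xi^*=(t,u,v(\tau))$ and $\lambda$ come from (2).

Write $\phi(x)=W_0\bullet Y+c^T\xi$, where $W_0$ is symmetric and vanishes at the constrained positions. Put

$$W:=W_0+\tfrac12\sum_l\lambda_l\big(e_{i_l}e_{j_l}^T+e_{j_l}e_{i_l}^T\big).$$

Then $\|W-\frac12I\|\le\delta+\frac1{2\sqrt2}<\frac12$, so $W\succ0$. Moreover,

$$\mathcal L(\xi)=W\bullet U^TU+c^T\xi-\sum_l\lambda_lr_l(\xi),\qquad\phi(x)=\mathcal L(\xi)+W\bullet(Y-U^TU).$$

The first identity shows that $\mathcal L$ is strictly convex, so its stationary point $\xi^*$ is its unique minimizer. The condition $\mathcal E(x)\succeq0$ means $Y\succeq U^TU$. Finally, $w_l^2=r_l$ holds at $\xi^*$ for all constrained $l$, so $Y=U^TU$ at $x(\xi^*)$. By the second identity, $x(\xi^*)$ is the unique minimizer of $\phi$. It has $a=F(\tau)$. $\square$

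## 4. On feasible sets that are degenerate for all short objectives

### 4.1. Constraints that respond to the objective

Consider a rational pencil of order $g$,

$$\mathcal G(z,a)=G_0+\sum_{j=1}^dz_jG_j+\sum_{i=1}^ra_iG_i'.$$

We call it *admissible* if $\mathcal G(z^\circ,a^\circ)\succ0$ at some rational point, and $\sum_jz_jG_j\succeq0$ only for $z=0$. For $C\in\mathcal C_n(K)$ with $n\ge g$, put

$$\tau(C):=\big(C^{[g]}\bullet G_j/C_{11}\big)_{j\le d}.$$

Let $\mathcal I$ be the set of these vectors; it does not depend on $n$. Given $F:\mathcal I\to\mathbb Q^r$, consider the problems

$$(P_\tau)\qquad\min\{\tau^Tz\mid\mathcal G(z,F(\tau))\succeq0\}.$$

A *feasible pair* $(z,\Omega)$ consists of a feasible $z$ and a matrix $\Omega\succeq0$ with $\Omega\bullet G_j=\tau_j$ for all $j$. Its *gap* is $\Omega\bullet\mathcal G(z,F(\tau))$.

The constraints of $(P_\tau)$ depend on its objective. The next theorem reproduces all these problems with one fixed set of constraints.

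**Theorem 4.1.** *Let $\mathcal G$ be admissible, and let $F$ have complexity at most $s$. Let $\varrho$ be an integer such that each $(P_\tau)$, $\tau\in\mathcal I$, has a feasible pair with zero gap and $\|\Omega\|\le\varrho$.*

*Then for every $n\ge2g+\nu(s)+1$ there are a regular feasible set of order $n$ with rational data and a nonsingular matrix $V$ with the following properties. Write $\hat X:=V^{-1}XV^{-T}$ and $\hat S:=V^TSV$. We have $\hat S^{[g]}=S^{[g]}$, and for every $C\in\mathcal C_n(K)$, with $\tau=\tau(C)$:*

*(a) For every feasible pair $(z,\Omega)$ of $(P_\tau)$ with $\|\Omega\|\le\varrho$, there is a feasible $(X,y,S)$ such that*

$$\hat X^{[g]}=\mathcal G(z,F(\tau)),\qquad S^{[g]}=C_{11}\Omega,\tag{3}$$

*and $X\bullet S$ is $C_{11}$ times the gap of $(z,\Omega)$.*

*(b) Every optimal $(X,y,S)$ satisfies (3) for some feasible pair with zero gap.*

*If $\mathcal G$, $(z^\circ,a^\circ)$, $K$ and $\varrho$ have encoding length polynomial in $n$, then so do the constraints.*

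*Proof.* Take $\mathcal E$, $f$ and $\delta$ from Theorem 3.4, and a point $x^\circ$ with $a=a^\circ$ and $\mathcal E(x^\circ)\succ0$. Choose an integer $\rho$ larger than $\operatorname{trace}\mathcal E(x)$ at $x^\circ$ and at all the minimizers in Theorem 3.4(b). The set $\{x\mid\mathcal E(x)\succeq0,\ \operatorname{trace}\mathcal E(x)\le\rho\}$ is compact. Choose an integer $\rho'$ such that

$$\mathcal R(x):=\rho'I_g+f(x)\,e_1e_1^T-2\sum_{j=1}^dt_jG_j$$

is positive definite on this set. Define

$$\mathcal M(z,x):=\mathcal G(z,a)\oplus\mathcal R(x)\oplus\mathcal E(x)\oplus\big(\rho-\operatorname{trace}\mathcal E(x)\big)I,$$

where the last block fills the order up to $n$. For a large integer $\Lambda$, let

$$V:=I+\Lambda\sum_{i=1}^ge_ie_{g+i}^T,\qquad\mathcal P:=\{V\mathcal M(z,x)V^T\mid\mathcal M(z,x)\succeq0\}.$$

This is the intersection of the semidefinite cone with a rational affine space. It is compact by admissibility, and $\mathcal M(z^\circ,x^\circ)\succ0$. So it is regular. The first $g$ columns of $V$ are $e_1,\dots,e_g$, which gives $\hat S^{[g]}=S^{[g]}$.

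The objective is $V^TCV\bullet\mathcal M(z,x)$. The second diagonal block of $V^TCV$ is $\Lambda^2C^{[g]}$ plus a matrix with entries $O(\Lambda K)$. Its other diagonal blocks are those of $C$. Therefore

$$V^TCV\bullet\mathcal M(z,x)=C_{11}\tau^Tz+\Lambda^2C_{11}\big(f(x)-2\tau^Tt+e^Tx\big)+\text{const},\tag{4}$$

where $e\to0$ as $\Lambda\to\infty$, uniformly in $C$.

Let $(z,\Omega)$ be a feasible pair with $\|\Omega\|\le\varrho$. For all $z'$ and $a$,

$$\tau^Tz'=\Omega\bullet\mathcal G(z',a)-\sum_ia_i\,\Omega\bullet G_i'-\Omega\bullet G_0 .$$

Substitute this into (4), and absorb the term $-\Lambda^{-2}\sum_ia_i\,\Omega\bullet G_i'$ into $e^Tx$. Fix $\Lambda$ so large that the resulting $e$ has norm at most $\delta$ for all $C$ and all such $\Omega$.

The expression in parentheses is now a function $\phi$ as in Theorem 3.4(b). Let $x^*$ be its minimizer. Since $\mathcal E(x^\circ)\succ0$, strong duality gives $\Xi\succeq0$ with $\phi(x)-\phi(x^*)=\Xi\bullet\mathcal E(x)$ for all $x$. Put

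$$\hat S:=C_{11}\Omega\oplus0\oplus\Lambda^2C_{11}\Xi\oplus0,\qquad\hat X:=\mathcal M(z,x^*).$$

The function $(V^TCV-\hat S)\bullet\mathcal M$ is constant, so $S$ is dual feasible. Since $x^*$ has $a=F(\tau)$, the matrix $X$ is primal feasible. Also $X\bullet S=C_{11}\,\Omega\bullet\mathcal G(z,F(\tau))$. This proves (a).

For (b), apply (a) to a pair with zero gap. Every optimal $\hat X=\mathcal M(z,x)$ is complementary to the resulting $\hat S$. So $\Xi\bullet\mathcal E(x)=0$, which gives $x=x^*$ and $a=F(\tau)$.

The variables $z$ occur only in the first block. Hence every dual feasible $S$ has $S^{[g]}\bullet G_j=C_{11}\tau_j$ for all $j$. If $S$ is optimal, then $0=\hat X\bullet\hat S\ge\hat X^{[g]}\bullet S^{[g]}\ge0$, because $\hat X$ is block diagonal. This proves (b).

For the last assertion, note that $s\le n^2$. By Theorem 3.4(c), the integers $\rho$, $\rho'$ and $\Lambda$ can be chosen at most $2^{n^{O(1)}}$. Gaussian elimination then gives $A^i$ and $b$ of polynomial encoding length. $\square$

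### 4.2. Failure of strict complementarity

Any nonempty compact spectrahedron with integer data can be made to appear in the dual optimal set, for all short objectives at once.

**Theorem 4.2.** *There is a constant $c_1$ with the following property. Let $K\ge2$, and let $H_1,\dots,H_r\in\mathbb S^k$ and $p\in\mathbb R^r$ have integer entries at most $K$ in absolute value. Suppose that*

$$\mathcal S:=\{\Theta\succeq0\mid H_j\bullet\Theta=p_j,\ j=1,\dots,r\}$$

*is nonempty and lies in the ball of radius $R$ about the origin. Put $M:=r\log_2(2kK)$.*

*Then for every $n\ge2k+4r+\sqrt M\,e^{c_1\sqrt{\log M}}$ there is a regular feasible set of order $n$ with rational data such that, for every $C\in\mathcal C_n(K)$:*

*(a) $\{S^{[k]}\mid(y,S)\in\mathcal D^*\}=C_{11}\mathcal S$, and $\dim\mathcal T\ge k-\max_{\Theta\in\mathcal S}\operatorname{rank}\Theta$.*

*(b) There is a $\kappa>0$ such that, for each $\Theta\succeq0$ with $\|\Theta\|\le R$, some dual feasible solution has $S^{[k]}=C_{11}\Theta$ and objective value within $\kappa\sum_j(H_j\bullet\Theta-p_j)^2$ of the optimum.*

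*If $\log R$ is polynomial in $n$, then so is the encoding length of the constraints.*

*Proof.* Let $z=(\xi;\eta)\in\mathbb R^{2r}$ and

$$\mathcal G(z,a):=\Big(\sum_j\xi_jH_j\Big)\oplus\bigoplus_{j=1}^r\begin{pmatrix}1&\xi_j+a_j\\\xi_j+a_j&\eta_j\end{pmatrix}\oplus\Big(\rho-\frac1{2K}\sum_j\eta_j\Big).$$

The order is $g=k+2r+1$, and the positive integer $\rho$ is fixed below.

Since $\mathcal S$ is nonempty and compact, $\sum_j\xi_jH_j\succ0$ for some rational $\xi$. Taking $a=-\xi$ and small $\eta>0$ gives a positive definite value. After scaling $\xi$ we may assume $\|a\|\le1$; the proof of Theorem 4.1 uses $(z^\circ,a^\circ)$ only through a bound on $\|a^\circ\|$. If $\sum_jz_jG_j\succeq0$, then $\eta\ge0$ and $\sum_j\eta_j\le0$, so $\eta=0$ and then $\xi=0$. Thus $\mathcal G$ is admissible.

Write $\tau^Tz=\sum_j(\beta_j\xi_j+\sigma_j\eta_j)$. Each $\sigma_j$ has the form $(C_{ii}-C_{gg}/(2K))/C_{11}$, so $\sigma_j\ge1/(2K)$. Define

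$$F_j(\tau):=\frac{p_j-\beta_j}{2\sigma_j}.$$

All these fractions have $O(\log(2kK))$ bits, so $F$ has complexity $M(\log 2M)^{O(1)}$. The vector $\tau$ does not depend on $\rho$. We can therefore choose $\rho>\|F(\tau)\|^2$ for all $\tau\in\mathcal I$.

Let $a=F(\tau)$. The point $z^*$ with $\xi=0$ and $\eta_j=a_j^2$ is feasible, and its last block is positive. For $\Theta\succeq0$, put $a_j':=a_j+(H_j\bullet\Theta-p_j)/(2\sigma_j)$ and

$$\Omega(\Theta):=\Theta\oplus\bigoplus_{j=1}^r\sigma_j\begin{pmatrix}a_j'^2&-a_j'\\-a_j'&1\end{pmatrix}\oplus0 .$$

Since $H_j\bullet\Theta-2\sigma_ja_j'=\beta_j$, the pair $(z^*,\Omega(\Theta))$ is feasible. Its gap is

$$\sum_j\sigma_j(a_j'-a_j)^2=\sum_j\frac{(H_j\bullet\Theta-p_j)^2}{4\sigma_j},\tag{5}$$

which is zero for $\Theta\in\mathcal S$. Any optimal $z$ is complementary to such an $\Omega(\Theta)$, and the $2\times2$ blocks then force $z=z^*$.

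Conversely, let $(z^*,\Omega)$ have zero gap. The last diagonal entry of $\Omega$ is zero. Its $j$th $2\times2$ diagonal block is a multiple of $(-a_j;1)(-a_j;1)^T$, and the equation for $\eta_j$ shows that the multiple is $\sigma_j$. The equation for $\xi_j$ gives $H_j\bullet\Omega^{[k]}=\beta_j+2\sigma_ja_j=p_j$. Hence $\Omega^{[k]}\in\mathcal S$.

Apply Theorem 4.1 with $\varrho$ bounding $\|\Omega(\Theta)\|$ for all $\tau$ and all $\|\Theta\|\le R$. This gives the first part of (a), and (5) gives (b). The bounds on $\rho$ and $\varrho$ are polynomial in $k$, $r$, $K$ and $R$, which gives the encoding length.

Finally, every optimal solution has $\hat X^{[k]}=0$ and $\hat S^{[k]}=C_{11}\Theta$ with $\Theta\in\mathcal S$. Both matrices are positive semidefinite, so both annihilate $(u;0)$ for every $u\in\operatorname{Ker}\Theta$. Their ranges are orthogonal, and congruence preserves rank. Thus $\operatorname{rank}X+\operatorname{rank}S\le n-\dim\operatorname{Ker}\Theta$. $\square$

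**Corollary 4.3.** *There is a constant $c$ such that, for all large $n$ and all integers $1\le\ell\le n^2e^{-c\sqrt{\log n}}$, some regular feasible set of order $n$ and polynomial encoding length has $\dim\mathcal T\ge\lfloor n/3\rfloor$ for every $C\in\mathcal C_n(2^\ell)$.*

*Proof.* In Theorem 4.2 take $K=2^\ell$, $k=\lfloor n/3\rfloor$, $r=1$, $H_1=I$ and $p=0$. Then $\mathcal S=\{0\}$. For large $n$ we have $M\le2n^2e^{-c\sqrt{\log n}}\le n^2$. If $c>2\sqrt2\,c_1$, then $\sqrt M\,e^{c_1\sqrt{\log M}}=o(n)$, so the condition on $n$ holds. $\square$

**Remark 1.** The optimal partition is unchanged when $C$ is multiplied by a positive number. Every finite IEEE double precision number is $2^{-1074}$ times an integer of absolute value below $2^{2098}$. Hence, for all large $n$, there is a regular feasible set on which no double precision objective with positive diagonal has a strictly complementary solution.

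Lemma 3.5 of Mohammad-Nezhad and Terlaky (2018) bounds the distance from a central solution to the optimal set by $O(\mu^\gamma)$, with $\gamma\ge2^{1-n}$. An exponentially small exponent can be forced for all short objectives.

**Corollary 4.4.** *There is a constant $c$ such that the following holds for all large $n$. Let $2\le k\le n/7$ and $\ell\ge1$ be integers with $k\ell\le n^2e^{-c\sqrt{\log n}}$. Then there is a regular feasible set of order $n$ and polynomial encoding length such that, for every $C\in\mathcal C_n(2^\ell)$,*

$$\liminf_{\mu\to0}\ \mu^{-2^{1-k}}\min_{(y,S)\in\mathcal D^*}\|S^\mu-S\|>0 .$$

*Proof.* We use a chain of squares as in Sturm (2000). Let $\mathcal S$ be given by the $r=k$ equations

$$\Theta_{11}=1,\qquad2\Theta_{jj}=2\Theta_{1,j+1}\quad(2\le j<k),\qquad\Theta_{kk}=0.$$

Backward induction gives $\mathcal S=\{e_1e_1^T\}$. Apply Theorem 4.2 with $R=k$; the condition on $n$ is checked as in Corollary 4.3. Every dual optimal solution has $S_{22}=0$.

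For $0<\varepsilon<1$, let $\theta:=(1;\varepsilon;\varepsilon^2;\varepsilon^4;\dots;\varepsilon^{2^{k-2}})$. The matrix $\theta\theta^T$ violates only the last equation, by $\varepsilon^{2^{k-1}}$. By Theorem 4.2(b), some dual feasible $S$ has $S_{22}=C_{11}\varepsilon^2$ and is within $\mu:=\kappa\varepsilon^{2^k}$ of optimality. Then

$$\mu\,(S^\mu)^{-1}\bullet S=X^\mu\bullet S\le(n+1)\mu,$$

so $S\preceq(n+1)S^\mu$. Hence $S^\mu_{22}\ge C_{11}(\mu/\kappa)^{2^{1-k}}/(n+1)$ for all $0<\mu<\kappa$. $\square$

### 4.3. Failure of uniqueness

To produce a tie, we need a feasible segment along which the cost is exactly constant. Every variable that moves along the segment adds its own arbitrary cost. We resolve this by storing the costs of a few steering digits in registers, and cancelling those costs through a quadratic constraint.

**Theorem 4.5.** *There is a constant $c'>0$ such that, for all large $n$ and all integers $1\le\ell\le c'\sqrt n$, there is a regular feasible set of order $n$ and polynomial encoding length on which every $C\in\mathcal C_n(2^\ell)$ has infinitely many minimizers.*

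*Proof.* The sets $\mathcal C_n(2^\ell)$ increase with $\ell$, so we may assume that $\ell=\lfloor c'\sqrt n\rfloor$ is large. Put $K:=2^\ell$.

**The pencil.** The vector $z$ consists of $\eta$, $z_0$, and digit variables $z_j$, $j\in\mathcal J$. A *register of length $L$* is a group of $L$ digit variables, together with their linear form with coefficients $1,2,\dots,2^{L-2},-2^{L-1}$. At values in $\{0,1\}$, it represents every integer of absolute value below $2^{L-1}$. The $O(\ell^2)$ digit variables are divided into:

- single digits $\beta_0,\dots,\beta_{2\ell-1}$;
- registers $q,\theta_0,\dots,\theta_{2\ell-1}$ of length $3\ell$;
- one register $\chi$ of length $7\ell$.

Let $w\in\mathbb R^{6\ell}$ have the entries $\beta_i+\theta_i$, $\beta_i$ and $\theta_i$ for $0\le i<2\ell$. Define

$$\begin{aligned}\mathcal G(z,a):={}&\big(2^{8\ell}-\eta-\chi\big)\ \oplus\ K\begin{pmatrix}2\eta&w^T\\w&qI\end{pmatrix}\\&\oplus\bigoplus_{j\in\mathcal J}\operatorname{Diag}\big(a_j+z_j,\ a_j-z_j,\ 1-a_j+z_j-z_0,\ 1-a_j-z_j+z_0\big).\end{aligned}$$

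The order is $g=O(\ell^2)$. The pencil is positive definite when all $a_j=\frac12$, $\eta=1$, the lowest digit of $q$ is $\frac14$, and all other variables are zero. If $\sum_jz_jG_j\succeq0$, the diagonal blocks force all digits and $z_0$ to vanish, and the first two blocks then force $\eta=0$. So $\mathcal G$ is admissible.

**The costs.** Given $\tau=\tau(C)$, let $\kappa$ be the least common denominator of its entries, and put $c:=\kappa\tau$. Then $\kappa$ divides $C_{11}$, and $c$ is the integer vector $(\kappa/C_{11})(C^{[g]}\bullet G_j)_j$. Reading off the pencil gives the following bounds.

- The coefficient of $\eta$ is $c_\eta=(\kappa/C_{11})(2KC_{22}-C_{11})\in[1,2K^2]$.
- The coefficient $c_{\beta_i}$ of $\beta_i$ satisfies $|c_{\beta_i}|\le6K^2$.
- The coefficients of $z_0$ and of the digits of $q$ and $\theta_i$ are $O(\ell\,2^{5\ell})$.
- At values in $\{0,1\}$, the digits of $\chi$ contribute $-\kappa\chi+\Delta$ to $c^Tz$, where $\Delta$ is an integer that depends on these digits and $|\Delta|\le14\ell K$.

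**A point of zero cost.** We construct $z^*$ with $z_0=1$ and all digits in $\{0,1\}$. Set

$$q:=c_\eta,\qquad\theta_i:=2^i-1-c_{\beta_i},\qquad\eta:=\frac{\|w\|^2}{2q}.$$

These integers fit in their registers. For any $\beta_i\in\{0,1\}$ we have $c_\eta\eta=\sum_i\big(\theta_i^2+\beta_i(1+\theta_i)\big)$. Hence

$$c^Tz=E+\sum_i2^i\beta_i-\kappa\chi+\Delta,$$

where the integer $E$ does not depend on $\beta$ or $\chi$, and $|E|\le2^{6\ell}$.

Choose $\chi:=\lceil(E+14\ell K)/\kappa\rceil$, which fits in its register and determines $\Delta$. Then

$$0\le\kappa\chi-E-\Delta<28\ell K+K<2^{2\ell}.$$

Let the $\beta_i$ be the binary digits of $\kappa\chi-E-\Delta$. The resulting point has $c^Tz^*=0$.

Define $F(\tau):=(z_j^*)_{j\in\mathcal J}$. It is computed by $O(\ell^2)$ arithmetic operations and greatest common divisors on integers of $O(\ell)$ bits. So its complexity is $s=\ell^3(\log\ell)^{O(1)}$, and $\nu(s)=o(\ell^2)$.

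**Optimality.** Let $a=F(\tau)$. By inspection of the blocks, $\lambda z^*$ is feasible for $(P_\tau)$ for all $\lambda\in[0,1]$. Put $u:=(1;-w^*/q^*)$ and

$$\varphi(z):=u^T\begin{pmatrix}2\eta&w^T\\w&qI\end{pmatrix}u .$$

The linear form $c^Tz-\frac12c_\eta\varphi(z)$ does not involve $\eta$, and it vanishes at $z^*$. It is therefore a linear combination of the forms $z_j-a_jz_0$, $j\in\mathcal J$. Since $a_j\in\{0,1\}$, both $z_j-a_jz_0$ and its negative are diagonal entries of $\mathcal G(z,a)$.

It follows that there is an $\Omega\succeq0$ of norm $2^{O(\ell)}$ with $\tau^Tz=\Omega\bullet\mathcal G(z,a)$ for all $z$. Each $(\lambda z^*,\Omega)$ is thus a feasible pair with zero gap.

For small $c'$ we have $n\ge2g+\nu(s)+1$. Theorem 4.1(a) lifts these pairs to optimal solutions of $(P)$ with distinct blocks $\hat X^{[g]}$. $\square$

## 5. Concluding remarks

Strict complementarity holds for almost every objective on a regular feasible set, but in the worst case a random integer objective needs $n^{2-o(1)}$ bits per entry to achieve it. With $n^{1-o(1)}$ bits, the error bound exponent can still be exponentially small for every objective with positive diagonal. So the subspace $\mathcal T$ and the exponent $\gamma$ cannot be removed from a worst-case theory of identification by drawing a short random objective.

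The feasible sets above are adversarial, and the results are asymptotic in $n$. They do not suggest that strict complementarity often fails in applications. They also concern randomization of $C$ alone. The constructions rely on exact constraints, so they are consistent with Tang and Lim (2026).

Three questions remain open. We have not removed the factor $e^{O(\sqrt{\log n})}$ between the two bounds on $\ell^*(n)$; it comes mainly from Lemma 3.3. For uniqueness alone, we only place the required number of bits between $\Omega(\sqrt n)$ and $O(n^2)$. Finally, we do not know whether $O(\log n)$ random bits per entry give strict complementarity when $b$, or all of the data, are randomized as well.

## Appendix A. Proof of Lemma 3.2

A product is a linear combination of two squares, so it suffices to count multiplications.

**Restoring signs.** Let $\psi(\alpha):=(3\alpha-\alpha^3)/2$. This polynomial is odd and maps $[0,1]$ into itself. It satisfies

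$$\psi(\alpha)\ge\tfrac{11}8\alpha\ \text{ on }[0,\tfrac12],\qquad|1-\psi(\alpha)|\le\tfrac74(1-\alpha)^2\ \text{ on }[\tfrac12,\tfrac32].$$

So if $\frac12\le|\alpha|\le\frac32$, then $O(\log P)$ iterations of $\psi$ give the sign of $\alpha$ within $2^{-P}$, for any $P\ge2$. If only $2^{-L-1}\le|\alpha|\le\frac32$ is known, $O(L)$ further iterations suffice.

**Extracting digits.** Consider one input $\tau=p/q\in\mathbb Q_L$. Put $r:=3L+4$ and

$$x:=2^{-L-2}(\tau+2^L)+2^{-r-L-1}\in(0,1).$$

Then $2^rx=2^{2L+2}(\tau+2^L)+2^{-L-1}$. The first term is a multiple of $1/q$, and $q\le2^L$. Hence $2^rx$ has the same integer part as this term, and its distance from $\mathbb Z$ is at least $2^{-L-1}$. In particular, $|\sin(\pi2^rx)|\ge2^{-L}$.

The signs $\varsigma_j:=(-1)^{\lfloor2^jx\rfloor}$, $1\le j\le r$, encode the binary digits of $\lfloor2^rx\rfloor$. We recover them from last to first, as in the phase estimation procedure of Kitaev (1995). The sign of $\sin(\pi2^jx)$ is $\varsigma_j$. For $j<r$, the double angle formula shows that the sign of $\cos(\pi2^jx)$ is $\varsigma_j\varsigma_{j+1}$. Therefore

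$$\sin(\pi2^jx)+\varsigma_{j+1}\cos(\pi2^jx)\in\varsigma_j\,[1,\sqrt2].\tag{A1}$$

A Taylor polynomial of degree $O(r)$, with coefficients rounded to $O(r)$ bits, approximates $e^{\mathrm i\pi x}$ on $[0,1]$ within $2^{-4r}$. Each complex squaring multiplies the error by at most $3$. So $O(r)$ real multiplications give all the numbers $\sin(\pi2^jx)$ and $\cos(\pi2^jx)$, $j\le r$, within $2^{-2r}$.

Now $O(L)$ iterations of $\psi$ give $\varsigma_r$ within $\frac1{100}$. If $\varsigma_{j+1}$ is known to this accuracy, the computed left side of (A1) lies in $\varsigma_j[\frac12,\frac32]$. Then $O(1)$ iterations give $\varsigma_j$ within $\frac1{100}$. All the digits are thus obtained with $O(L)$ multiplications.

**Recovering the fraction.** The number $\tilde\tau:=2^{-2L-2}\lfloor2^rx\rfloor-2^L$ satisfies $|\tilde\tau-\tau|<2^{-2L-2}$. By Legendre's criterion, $\tau$ is a convergent of $\tilde\tau$. It is the last one with denominator at most $2^L$, because later convergents are closer to $\tilde\tau$ and two distinct fractions with such denominators differ by at least $2^{-2L}$. So a Boolean circuit of size $L(\log 2L)^{O(1)}$ computes $\tau$ in lowest terms from the digits. Place $d$ copies of it before the given circuit.

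**Simulating the gates.** In the $\pm1$ encoding, each gate is a multilinear polynomial in two variables whose coefficients have absolute sum at most $2$. Input errors of $\frac1{100}$ give an output error below $\frac1{20}$, and $O(1)$ iterations of $\psi$ reduce it to $\frac1{100}$ again. For each output, $O(\log s)$ further iterations give accuracy $2^{-s}$, and an affine map converts the sign to a bit.

The total length is $s(\log 2s)^{O(1)}$. All constants have $O(L)$ bits, and all intermediate values are bounded by $2^{O(L)}$. $\square$
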